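# An Equilibrium Constraint Can Square the Condition Number of a Fixed Point Problem: Linear Rates of Deterministic Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a deterministic method can approach the common solutions of an equilibrium problem and a fixed point problem when only evaluations of the mapping are counted. We assume that the equilibrium set $E$ is closed and convex and that, on $E$, the distance to the common solutions is at most $\kappa>1$ times the fixed point residual. If $E$ is infinite dimensional and is not the whole space, then for nonexpansive mappings the optimal long-run cost of dividing the squared distance by $e$ is $\kappa^2+\Theta(\kappa)$ evaluations. Without the equilibrium constraint, $O(\kappa)$ evaluations suffice. With $\varphi=2\arcsin\frac1{2\kappa}$, the optimal convergence factor is exactly $\cos\frac{\pi\varphi}{\pi+\varphi}$ for affine nonexpansive mappings when $E$ is an affine subspace of infinite dimension and codimension. It is exactly $\cos\frac\varphi2$ for quasi-nonexpansive mappings when $E$ is infinite dimensional. These results limit how far the alternated inertial subgradient extragradient method can be improved.

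*Key words and phrases.* equilibrium problem; fixed point problem; alternated inertia; error bound; lower complexity bound.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal L:\mathcal X\times\mathcal X\to\mathbb R$ vanish on the diagonal. We write
$$E=EP(\mathcal L,\mathcal D)=\{x\in\mathcal D:\ \mathcal L(x,y)\ge0\ \text{ for all }y\in\mathcal D\}.$$
Given $\mathcal T:\mathcal X\to\mathcal X$ with fixed point set $F(\mathcal T)$, we consider the problem
$$\text{find a point of }\ \Gamma=E\cap F(\mathcal T).\tag{1.1}$$

Many methods for (1.1) combine an extragradient step for $\mathcal L$ with one evaluation of $\mathcal T$ per iteration. Examples are those of Vuong et al. [2], Hieu [3] and Tan et al. [4]. In 2026, Amir et al. [1] added alternated inertia (see [5]) and studied the scheme
$$\begin{cases}t_n=u_n\ \ (n\text{ even}),\qquad t_n=u_n+\theta(u_n-u_{n-1})\ \ (n\text{ odd}),\\ v_n=\arg\min_{y\in\mathcal D}\{\delta_n\mathcal L(t_n,y)+\frac12\|t_n-y\|^2\},\\ z_n=\arg\min_{y\in\mathcal X_n}\{\delta_n\mathcal L(v_n,y)+\frac12\|t_n-y\|^2\},\\ u_{n+1}=(1-\tau_n)z_n+\tau_n\mathcal Tz_n.\end{cases}\tag{1.2}$$
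Here $\mathcal X_n=\{z:\langle t_n-\delta_n\mathcal U_n-v_n,z-v_n\rangle\le0\}$. We take $\mathcal U_n\in\partial_2\mathcal L(t_n,v_n)$ from the optimality condition for $v_n$, so that $\mathcal D\subset\mathcal X_n$. The steps $\delta_n$ follow a self-adaptive rule with parameter $\mu\in(0,1)$. The conditions of [1] imply
$$\theta,\tau_n>0,\qquad 2\theta(1+\tau_n)<1-\mu,\qquad\theta(1+\tau_n)<1-\tau_n.\tag{1.3}$$

The inertial term is introduced in [1] to gain speed, but no rate is proved there. We ask how much speed any modification of (1.2) could gain under the error bound
$$d(x,\Gamma)\le\kappa\|x-\mathcal Tx\|\qquad\text{for all }x\in E.\tag{1.4}$$
Regularity conditions of this type are the usual source of linear rates, and Fejér-type arguments give factors of the form $1-c/\kappa^2$; see Bauschke et al. [6] and Cegielski et al. [7].

In two cases, $\kappa^2$ can be reduced to $\kappa$. If $\mathcal T$ is a metric projection, one can apply the restarted fast gradient method of Necoara et al. [8] to $\frac12\|x-\mathcal Tx\|^2$ on $E$. If $E=\mathcal X$ and $\mathcal T$ is nonexpansive, one can restart Halpern's iteration [9–11]. It is therefore natural to expect that an inertial or Halpern-type method achieves the same for (1.1).

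The lower bounds we know concern a single operator. In 1992, Nemirovsky [12] treated linear equations. In 2020, Azizian et al. [13] derived bounds for games from the shape of the spectrum. In 2022, Park and Ryu [11] found the exact complexity for one nonexpansive or contractive mapping, and Guille-Escuret et al. [14] proved that gradient descent is optimal under conditions that only compare a point with the solution set. In 2026, Jang and Ryu [15] showed that higher derivatives do not accelerate the computation of fixed points. To our knowledge, the optimal rate for (1.1) under (1.4) has not been determined.

Call the *cost* the worst-case number of evaluations of $\mathcal T$ needed, in the long run, to divide $d(\cdot,\Gamma)^2$ by $e$. For deterministic methods, closed convex $E$ and $\kappa>1$, our contributions are as follows.

(a) For **every** bifunction whose set $E$ is infinite dimensional and different from $\mathcal X$, the optimal cost for nonexpansive mappings lies between
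$$\kappa^2+\tfrac2\pi\kappa-\tfrac32\qquad\text{and}\qquad\kappa^2+\sqrt2\,\kappa+\tfrac12.$$
The lower bound holds even if the bifunction is known in full. Neither condition on $E$ can be dropped.

(b) The upper bound comes from a single-loop Halpern-type method that projects onto $E$. For monotone bifunctions satisfying a joint error bound, one resolvent can replace the projection, and the cost remains $\kappa^2+O(\kappa)$.

(c) We find the exact optimal factor for affine nonexpansive mappings when $E$ is an affine subspace of infinite dimension and codimension. We also find it for quasi-nonexpansive mappings, the class used in [1], when $E$ is infinite dimensional.

(d) If $\dim E\ge2$, the cost of (1.2) on nonexpansive mappings is at least $4\kappa^2-1$ for all parameters satisfying (1.3). For a pseudomonotone Lipschitz-type bifunction with its own error bound, constant $\tau_n$ and a small initial step, the cost is $O(\kappa^2)$. In the setting of (a), only a factor independent of $\kappa$ can then be gained.

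Section 2 fixes the model and collects known tools. Section 3 contains the algorithm and the proofs, and Section 4 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $\dim E$ for the dimension of the affine hull of $E$. For $\kappa>1$ put
$$\sigma=\frac1\kappa=2\sin\frac\varphi2,\quad 0<\varphi<\frac\pi3,\qquad\rho(\varphi)=\cos\frac{\pi\varphi}{\pi+\varphi}.$$
Note that $\sigma^2=2-2\cos\varphi$.

A mapping $\mathcal T$ is nonexpansive exactly when $f=I-\mathcal T$ satisfies
$$2\langle f(x)-f(y),x-y\rangle\ge\|f(x)-f(y)\|^2\tag{2.1}$$
for all $x,y$. It is quasi-nonexpansive when (2.1) holds for all $x$ and all $y\in F(\mathcal T)\neq\emptyset$. A mapping $J$ is firmly nonexpansive when $\langle(I-J)x-(I-J)y,Jx-Jy\rangle\ge0$ for all $x,y$.

**Definition 2.1.** Fix $\mathcal L$, $\mathcal D$ and $\kappa$. Among the mappings $\mathcal T:\mathcal X\to\mathcal X$ satisfying $\Gamma\ne\emptyset$ and (1.4), let $\mathcal Q$ be the quasi-nonexpansive ones, $\mathcal N$ the nonexpansive ones, and $\mathcal A$ the affine nonexpansive ones.

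**Definition 2.2.** A *method with $N$ evaluations* receives a starting point $u_0\in E$, queries $\mathcal T$ at $x_1,\dots,x_N\in\mathcal X$, and returns $x_{N+1}\in\mathcal X$. Each $x_k$ is an arbitrary function of $\mathcal L,\mathcal D,\kappa,N,u_0$ and $\mathcal Tx_1,\dots,\mathcal Tx_{k-1}$. For a class $\mathcal C$ of mappings and $N\ge1$, set
$$\varepsilon_N(\mathcal C)=\inf_{\text{methods}}\ \sup_{\mathcal T\in\mathcal C,\ u_0\in E\setminus\Gamma}\frac{d(x_{N+1},\Gamma)}{d(u_0,\Gamma)},\qquad\operatorname{cost}(\mathcal C)=\limsup_{N\to\infty}\frac N{\ln\big(\varepsilon_N(\mathcal C)^{-2}\big)}.$$
The cost of a particular iteration is defined in the same way, without the infimum.

All operations involving $\mathcal L$ and $\mathcal D$ are free. The model therefore covers every deterministic use of inertia, anchoring, memory or adaptive steps.

When each $\mathcal L(x,\cdot)$ is convex and lower semicontinuous, define the equilibrium residual
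$$\mathcal R_\delta(x)=\Big\|x-\arg\min_{y\in\mathcal D}\{\delta\mathcal L(x,y)+\tfrac12\|x-y\|^2\}\Big\|.$$
By a standard property of proximal mappings, $\mathcal R_\delta\ge\delta\mathcal R_1$ for $0<\delta\le1$. For methods that do not project onto $E$, we use the joint error bound
$$d(x,\Gamma)\le\kappa\|x-\mathcal Tx\|+\kappa'\mathcal R_1(x)\qquad\text{for all }x\in\mathcal X,\tag{2.2}$$
where $\kappa'>0$. It implies (1.4), since $\mathcal R_1$ vanishes on $E$. Conversely, suppose that the bifunction satisfies
$$d(x,E)\le\kappa_0\mathcal R_1(x)\qquad\text{for all }x\in\mathcal X.\tag{2.3}$$
Applying (1.4) at $P_Ex$ shows that every $\mathcal T\in\mathcal N$ then satisfies (2.2) with $\kappa'=(2\kappa+1)\kappa_0$.

**Lemma 2.1** ([1, Lemmas 3.1 and 3.2]). *Let $\mathcal L$ be pseudomonotone on $\mathcal D$, let each $\mathcal L(x,\cdot)$ be convex and subdifferentiable on $\mathcal X$, and suppose that, for some $c_1,c_2>0$,*
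$$\mathcal L(x,z)-\mathcal L(x,y)-\mathcal L(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in\mathcal X).$$
*If $\delta_1\le\mu/(2\max\{c_1,c_2\})$, then in (1.2) we have $\delta_n=\delta_1$ and, for $p\in\Gamma$,*
$$\|z_n-p\|^2\le\|t_n-p\|^2-(1-\mu)\big(\|t_n-v_n\|^2+\|z_n-v_n\|^2\big).$$

**Lemma 2.2** ([16]). *Let $\mathcal L$ be monotone on $\mathcal D$, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. For $r>0$ and $w\in\mathcal X$ there is a unique $x=J_rw\in\mathcal D$ with $r\mathcal L(x,y)\ge\langle w-x,y-x\rangle$ for all $y\in\mathcal D$. The resolvent $J_r$ is firmly nonexpansive, and $F(J_r)=E$.*

**Lemma 2.3** ([17], with von Neumann's inequality for a disc and a half-plane). *Let $\Sigma=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\le\cos\varphi\}$. If an operator $A$ on a complex Hilbert space satisfies $\|A\|\le1$ and $\operatorname{Re}\langle Ay,y\rangle\le\cos\varphi\,\|y\|^2$ for all $y$, then*
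$$\|q(A)\|\le(2+2/\sqrt3)\max_\Sigma|q|$$
*for every polynomial $q$.*

**Lemma 2.4** ([18]). *Let $\Phi$ map the exterior of a planar convex body conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $\mathcal F_N$, which is the polynomial part of $\Phi^N$, satisfies $|\mathcal F_N-\Phi^N|\le1$ on the exterior and on the boundary of the body.*

## 3. Main Results

We first give the algorithm and four lemmas. The first lemma analyses the algorithm, and the other three prepare the lower bounds. The following assumption is in force throughout.

**Assumption 3.1.**

(c1) The set $E$ is nonempty, closed and convex.

(c2) The constant $\kappa$ exceeds $1$, and the mappings considered satisfy $\Gamma\neq\emptyset$ and (1.4).

**Algorithm 3.1.** ***Initialization:*** Choose $K\ge1$ and a firmly nonexpansive $J:\mathcal X\to\mathcal X$ with $F(J)=E$. Put $x_0=y_0=u_0\in E$ and
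$$\ell=\sqrt2K,\qquad\beta=\frac1{\ell+1},\qquad s=\frac\ell{\ell+2},\qquad\eta=\frac1{K^2+\sqrt2K+1}.$$

**STEP 1:** For $n\ge0$, compute
$$w_{n+1}=\beta y_n+(1-\beta)\mathcal Tx_n,\qquad x_{n+1}=Jw_{n+1}.$$

**STEP 2:** Compute
$$g_{n+1}=x_{n+1}-\mathcal Tx_{n+1}+\frac{w_{n+1}-x_{n+1}}{1-\beta}.$$

**STEP 3:** Update the anchor by
$$y_{n+1}=(1-\eta)(y_n-sg_{n+1})+\eta x_{n+1}.$$

Computing $y_n$ takes at most $n+1$ evaluations of $\mathcal T$. Moving anchors were used for minimax problems in [19]. The quantity $\Pi_n$ below is modelled on the potential for Halpern's iteration in [10].

**Lemma 3.1.** *Let $\mathcal T$ be nonexpansive, and suppose that the iterates of Algorithm 3.1 satisfy*
$$d(x_n,\Gamma)^2\le K^2\big(\|x_n-\mathcal Tx_n\|^2+s\beta\|g_n\|^2\big)\qquad(n\ge1).\tag{3.1}$$
*Then $\{y_n\}$ converges strongly to a point of $\Gamma$, and*
$$d(y_n,\Gamma)\le3K(1-\eta)^{n/2}d(u_0,\Gamma).\tag{3.2}$$

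*Proof.* The parameters satisfy
$$\ell\beta=1-\beta=s(1+\beta),\qquad\frac\eta{1-\eta}=\frac s{K^2}=\frac{2s}{\ell^2}.\tag{3.3}$$
Set $w_0=x_0$. For $n\ge0$ write
$$f_n=x_n-\mathcal Tx_n,\qquad a_n=\frac{w_n-x_n}{1-\beta},\qquad g_n=f_n+a_n,\qquad h_n=f_n+a_{n+1}.$$
Then $g_{n+1}-h_n=f_{n+1}-f_n$. By (2.1) and the firm nonexpansiveness of $J$,
$$2\langle g_{n+1}-g_n,x_{n+1}-x_n\rangle\ge\|g_{n+1}-h_n\|^2,\tag{3.4}$$
$$2\langle g_n,x_n-p\rangle\ge\|f_n\|^2\qquad(p\in\Gamma).\tag{3.5}$$
Since $x_{n+1}=\beta y_n+(1-\beta)(x_n-h_n)$, we have
$$x_{n+1}-x_n=\ell^{-1}(y_n-x_{n+1})-h_n=\beta(y_n-x_n)-(1-\beta)h_n.\tag{3.6}$$
Define
$$D_n=d(y_n,\Gamma)^2,\qquad\Pi_n=2\langle g_{n+1},y_n-x_{n+1}\rangle-\ell\|g_{n+1}\|^2.$$

In (3.4), pair $g_{n+1}$ with the middle expression of (3.6) and $g_n$ with the last one. This gives
$$\ell^{-1}\Pi_n\ge2\beta\langle g_n,y_n-x_n\rangle+\|h_n\|^2-2(1-\beta)\langle g_n,h_n\rangle.$$
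Completing the square, we obtain
$$\Pi_n\ge2(1-\beta)\langle g_n,y_n-x_n\rangle-\ell(1-\beta)^2\|g_n\|^2.\tag{3.7}$$
By Step 3,
$$2\langle g_{n+1},y_{n+1}-x_{n+1}\rangle=(1-\eta)\big(\Pi_n+(\ell-2s)\|g_{n+1}\|^2\big),$$
and by (3.3),
$$\ell-2s-\frac{\ell(1-\beta)}{1-\eta}=(1-\beta)-2s(1+\beta)=-(1-\beta).$$
Hence (3.7), at index $n+1$, becomes
$$\Pi_{n+1}\ge(1-\eta)(1-\beta)\big(\Pi_n-(1-\beta)\|g_{n+1}\|^2\big).\tag{3.8}$$

Next, (3.5) with $p=P_\Gamma y_n$ yields
$$d(y_n-sg_{n+1},\Gamma)^2\le D_n-s\Pi_n-s(\ell-s)\|g_{n+1}\|^2-s\|f_{n+1}\|^2.$$
We combine this with the convexity of $d(\cdot,\Gamma)^2$, (3.1) and (3.3). Since $\ell-s-s\beta=\ell(1-\beta)$, we get
$$D_{n+1}\le(1-\eta)\big(D_n-s\Pi_n-s\ell(1-\beta)\|g_{n+1}\|^2\big).\tag{3.9}$$

Let $W_n=D_n-(s/\beta)\Pi_n$. Subtracting $s/\beta$ times (3.8) from (3.9) cancels the terms in $\|g_{n+1}\|^2$ and gives
$$W_{n+1}\le(1-\eta)W_n.$$
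Also, (3.9) alone gives
$$D_{n+1}\le(1-\eta)\big((1-\beta)D_n+\beta W_n\big).$$
As $y_0=x_0$ and $\|g_0\|^2\le4D_0$, (3.7) implies $W_0\le(1+4\ell^2)D_0\le9K^2D_0$. By induction, both $D_n$ and $W_n$ are at most $9K^2(1-\eta)^nD_0$. This proves (3.2).

Finally,
$$d(x_{n+1},\Gamma)\le d(w_{n+1},\Gamma)\le\beta d(y_n,\Gamma)+(1-\beta)d(x_n,\Gamma),$$
so these distances decay geometrically. So do $f_n,a_n,g_n,h_n$, because $\|f_n\|\le2d(x_n,\Gamma)$ and $\|w_n-x_n\|\le d(w_n,\Gamma)$. The identities
$$y_n-x_{n+1}=(1-\beta)(y_n-x_n+h_n),\qquad y_{n+1}-x_{n+1}=(1-\eta)(y_n-x_{n+1}-sg_{n+1})$$
now show that $y_n-x_n$, and then $y_{n+1}-y_n$, decay geometrically. Thus $\{y_n\}$ converges, and its limit lies in $\Gamma$. ☐

The next lemma produces the number $\rho(\varphi)$. Computing convergence factors by conformal mapping is classical [20], and a related circular segment appears in the analysis of GMRES in [21]. Let $b_1,\dots,b_{N+1}$ be the standard basis of $\mathbb R^{N+1}$. Put $V_k=\operatorname{span}\{b_1,\dots,b_k\}$ and $V_0=\{0\}$.

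**Lemma 3.2.** *The exterior map $\Phi$ of the segment $\Sigma$ in Lemma 2.3 satisfies $|\Phi(1)|=1/\rho(\varphi)$. Moreover, for each $N\ge1$ there are a linear map $A$ on $\mathbb R^{N+1}$ and a unit vector $p$ such that:*

1. *$\|A\|\le1$ and $\langle Ay,y\rangle\le\cos\varphi\,\|y\|^2$ for all $y$;*
2. *$(I-A)p\in V_1$, and $AV_{k-1}\subset V_k$ for $1\le k\le N$;*
3. *$|\langle p,b_{N+1}\rangle|\ge\rho(\varphi)^N$.*

*Proof.* Let $\Omega$ be the complement of $\Sigma$ in the Riemann sphere. The Möbius map
$$\zeta=-\frac{z-e^{i\varphi}}{z-e^{-i\varphi}}$$
sends $\cos\varphi,\ 1,\ \infty,\ -1$ to $1,\ e^{i\varphi},\ e^{i\pi},\ e^{i(\pi+\varphi)}$. It therefore maps $\Omega$ onto the sector $0<\arg\zeta<\pi+\varphi$. The power $\zeta^{\pi/(\pi+\varphi)}$ maps this sector onto the upper half-plane. With $\psi=\pi\varphi/(\pi+\varphi)$, the images of $z=1$ and $z=\infty$ are $e^{i\psi}$ and $-e^{-i\psi}$. Hence
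$$\frac1{|\Phi(1)|}=\frac{|e^{i\psi}+e^{-i\psi}|}{|e^{i\psi}+e^{i\psi}|}=\cos\psi=\rho(\varphi).$$

Let $\omega$ be the harmonic measure of $\Omega$ at the point $1$. It is a probability measure on $\partial\Sigma$ without atoms. Give the real polynomials of degree at most $N$ the inner product $\operatorname{Re}\int q_1\overline{q_2}\,d\omega$. Identify this space isometrically with $\mathbb R^{N+1}$ so that, for $k\le N$, the subspace $V_k$ consists of the polynomials of degree at most $k$ that vanish at $1$.

Let $A$ be multiplication by $z$ followed by orthogonal projection onto this space, and let $p$ be the constant $1$. Property 1 holds because $\omega$ is carried by $\Sigma$. Property 2 holds because $Aq=zq$ when $\deg q<N$.

Finally, $|\langle p,b_{N+1}\rangle|=d(p,V_N)$ is the least norm of a real polynomial $q$ with $\deg q\le N$ and $q(1)=1$. For such $q$, the function $q/\Phi^N$ is holomorphic on $\Omega$ and continuous on its closure. Therefore
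$$\rho(\varphi)^N=\Big|\int q\,\Phi^{-N}d\omega\Big|\le\int|q|\,d\omega\le\|q\|.\qquad☐$$

The following lemma is a form of Nemirovsky's resisting oracle [12].

**Lemma 3.3.** *Let $M\subset\mathcal X$ be a subspace of dimension $2N+2$. Suppose that a mapping $\mathcal T_U$ is assigned to each linear isometry $U:\mathbb R^{N+1}\to M$, with the following property.*

(Z) *If $k\le N$, $U=U'$ on $V_k$, and $U^*x,\,U'^*x\in V_{k-1}$, then $\mathcal T_Ux=\mathcal T_{U'}x$.*

*Then, for every method with $N$ evaluations and every starting point, there is $U$ such that the output on $\mathcal T_U$ satisfies*
$$\|x_{N+1}-Up\|\ge|\langle p,b_{N+1}\rangle|\qquad\text{for all }p\in\mathbb R^{N+1}.$$

*Proof.* When the method produces $x_k$, where $k\le N+1$, choose a unit vector $e_k\in M$ orthogonal to $e_1,\dots,e_{k-1}$ and $x_1,\dots,x_k$. These are at most $2N+1$ linear conditions. If $k\le N$, answer with $\mathcal T_{U'}x_k$, where $U'$ is any isometry with $U'b_j=e_j$ for $j\le k$ and $U'b_j\perp x_k$ for $j>k$.

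At the end, set $Ub_j=e_j$ for all $j$. By (Z), every answer agrees with $\mathcal T_U$. The estimate follows from $x_{N+1}\perp e_{N+1}$. ☐

To treat an arbitrary bifunction, we need a flat piece of $E$ that lies close to a supporting hyperplane.

**Lemma 3.4.** *Let $\dim E=\infty$ and $E\ne\mathcal X$. For every $m\ge1$ and $\epsilon>0$ there are $u_0\in E$, $R>0$, an $m$-dimensional subspace $M$ and a unit vector $\nu\perp M$ such that*
$$u_0+\{y\in M:\|y\|\le2R\}\subset E,\qquad\langle\nu,x-u_0\rangle\le\epsilon R\quad(x\in E).$$

*Proof.* We first find an $(m+1)$-dimensional ball in $E$, with centre $u_0$, radius $2R$ and direction space $M'$, together with a point $w\notin E$ such that $\|w-u_0\|\le\epsilon R$.

If $E$ has empty interior, take any such ball inside an $(m+1)$-dimensional simplex in $E$. The point $w$ exists because $u_0$ is not interior to $E$.

Otherwise, take an interior point $c$ and let $r=d(c,\mathcal X\setminus E)$. The closed ball of radius $r$ about $c$ lies in $E$. For $0<R<r/2$, choose $w\notin E$ with $\|w-c\|\le r+R^2$. Put
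$$v=\frac{w-c}{\|w-c\|},\qquad u_0=c+\sqrt{r^2-4R^2}\,v,$$
and take $M'\perp v$. The required ball lies in $E$, and $\|w-u_0\|\le R^2+4R^2/r\le\epsilon R$ for small $R$.

In both cases, let $\nu$ be the unit vector in the direction $w-P_Ew$. For $x\in E$,
$$\langle\nu,x-u_0\rangle\le\langle\nu,P_Ew-u_0\rangle\le\|w-u_0\|\le\epsilon R.$$
Take for $M$ an $m$-dimensional subspace of $M'\cap\nu^\perp$. ☐

We can now prove the main theorem.

**Theorem 3.1.** *Let $\dim E=\infty$ and $E\neq\mathcal X$. For every $N\ge1$,*
$$\Big(\cos\frac{\pi\varphi}{\pi+\varphi}\Big)^N\le\varepsilon_N(\mathcal N)\le3\kappa\Big(1-\frac1{\kappa^2+\sqrt2\kappa+1}\Big)^{(N-1)/2}.$$
*Consequently,*
$$\kappa^2+\frac2\pi\kappa-\frac32\le\operatorname{cost}(\mathcal N)\le\kappa^2+\sqrt2\,\kappa+\frac12.$$

*Proof.* For the upper bound, run Algorithm 3.1 with $J=P_E$ and $K=\kappa$, and return $y_{N-1}$. Since $x_n\in E$, (1.4) implies (3.1), and Lemma 3.1 applies.

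For the lower bound, we embed the matrix of Lemma 3.2 in a flat piece of $E$. The norm that the matrix loses is restored in a direction pointing out of $E$. This makes the residual large without revealing where the solution is.

*Step 1: parameters.* Fix $\varphi'\in(\varphi,\pi/3)$ and let $\sigma'=2\sin(\varphi'/2)\in(\sigma,1)$. Take $A$ and $p$ from Lemma 3.2 for the angle $\varphi'$. For $0<\xi<(\sigma'-\sigma)/3$, put
$$\gamma=\frac1{1+\xi},\qquad p_\xi=(I-\gamma A)^{-1}(I-A)p.$$
By property 1, $I-A$ is invertible, so $p_\xi\to p$ as $\xi\to0$. Take $\xi$ so small that $\|p_\xi\|\le2$ and $r_2:=|\langle p_\xi,b_{N+1}\rangle|>0$. Set
$$r_1=r_2e^{-\pi/(2\xi)},\qquad c=\xi r_1,\qquad\epsilon=\tfrac c2\big(\sigma'^2-(\sigma'-\xi)^2\big).$$
Apply Lemma 3.4 with this $\epsilon$ and $m=2N+2$. Translations and dilations preserve (1.4) and the ratio in Definition 2.2, so we may assume $u_0=0$ and $R=1$.

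*Step 2: the mappings.* Define
$$\alpha(r)=\begin{cases}\pi/2,&0\le r\le r_1,\\ \xi\ln(r_2/r),&r_1\le r\le r_2,\\0,&r\ge r_2.\end{cases}$$
For an isometry $U:\mathbb R^{N+1}\to M$, let $\hat A=UAU^*$ and $x^*=Up_\xi\in E$. For $y\in\mathcal X$, put
$$\lambda(y)=\cos\alpha(\|y\|),\qquad h(y)=\sqrt{\|y\|^2-\lambda(y)^2\|\hat Ay\|^2},\qquad Sy=\lambda(y)\hat Ay+h(y)\nu.$$
Since $\nu\perp M$, we have $\|Sy\|=\|y\|$. Define
$$\mathcal T_U(x^*+y)=x^*+\gamma\big[\lambda(y)\hat Ay+\max\{h(y)-c,0\}\,\nu\big].\tag{3.10}$$
Clearly $\mathcal T_Ux^*=x^*$.

*Step 3: $\mathcal T_U$ is nonexpansive.* Let
$$\Lambda y=\big(\cos\alpha(\|y\|)\,y,\ \sin\alpha(\|y\|)\,y\big)\in\mathcal X\times\mathcal X.$$
For $0<\|y'\|\le\|y\|$,
$$\|\Lambda y-\Lambda y'\|\le\|y-y'\|+\xi\|y'\|\ln\frac{\|y\|}{\|y'\|}\le(1+\xi)\|y-y'\|,$$
and the resulting bound is trivial for $y'=0$. With $\hat B=(I-\hat A^*\hat A)^{1/2}$, the map
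$$(a,b)\mapsto\hat Aa+\big(\|\hat Ba\|^2+\|b\|^2\big)^{1/2}\nu$$
is nonexpansive, and its composition with $\Lambda$ is $S$. So $S$ is $(1+\xi)$-Lipschitz. Replacing the $\nu$-coordinate $h$ by $\max\{h-c,0\}$ is nonexpansive, and $\gamma(1+\xi)=1$. This proves the claim.

*Step 4: the error bound.* Let $x=x^*+y\in E$. Then $\langle\nu,y\rangle\le\epsilon$. There are three cases.

If $\|y\|\le c$, then $\mathcal T_Ux=x^*$, and the residual equals $\|y\|$.

If $c<\|y\|\le r_1$, then $\mathcal T_Ux=x^*+t\nu$ with $0\le t\le\|y\|$. Hence
$$\|x-\mathcal T_Ux\|^2\ge\|y\|^2-2\epsilon\|y\|\ge(1-2\epsilon/c)\|y\|^2\ge(\sigma'-\xi)^2\|y\|^2.$$

If $\|y\|>r_1$, we use $\lambda(y)\langle\hat Ay,y\rangle\le\cos\varphi'\,\|y\|^2$ and $0\le h(y)\le\|y\|$ to get
$$\|y-Sy\|^2=2\|y\|^2-2\langle y,Sy\rangle\ge(\sigma'^2-2\epsilon/c)\|y\|^2=(\sigma'-\xi)^2\|y\|^2.$$
In this case we also have $\|\mathcal T_Ux-x^*-Sy\|\le(1-\gamma)\|y\|+c\le2\xi\|y\|$.

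In all cases,
$$\|x-\mathcal T_Ux\|\ge(\sigma'-3\xi)\|y\|\ge\sigma\|x-x^*\|.$$
Thus $\Gamma=\{x^*\}$ and $\mathcal T_U\in\mathcal N$.

*Step 5: property* (Z). Let $k\le N$, $x\in\mathcal X$ and $v=U^*x\in V_{k-1}$. The vector $v$ is then determined by $x$ and $U|_{V_{k-1}}$. The component of $y=x-x^*$ along $Ub_{N+1}$ has length $r_2$, so $\lambda(y)=1$. Therefore
$$\mathcal T_Ux=U\big[(I-A)p+\gamma Av\big]+\gamma\max\{h(y)-c,0\}\,\nu,$$
where
$$h(y)^2=\|x\|^2-2\langle v,p_\xi\rangle+\|p_\xi\|^2-\|A(v-p_\xi)\|^2.$$
The vector in square brackets lies in $V_k$ by property 2. Hence (Z) holds.

*Step 6: conclusion.* Lemma 3.3 gives $\varepsilon_N(\mathcal N)\ge r_2/\|p_\xi\|$. Letting $\xi\to0$ and then $\varphi'\to\varphi$, we obtain $\varepsilon_N(\mathcal N)\ge\rho(\varphi)^N$.

For the costs, let $\psi^{-1}=\varphi^{-1}+\pi^{-1}$, so that $\rho(\varphi)=\cos\psi$. From $\varphi\le2\tan(\varphi/2)$ we get $\varphi^{-2}\ge\kappa^2-\frac14$, and hence $\varphi^{-1}\ge\kappa-\frac14$. Thus
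$$\operatorname{cost}(\mathcal N)\ge\frac1{\ln(1+\tan^2\psi)}\ge\cot^2\psi\ge\psi^{-2}-1\ge\kappa^2+\frac2\pi\kappa-\frac32.$$
The upper estimate follows from $1/\ln(1+1/a)\le a+\frac12$ with $a=\kappa^2+\sqrt2\kappa$. ☐

The projection onto $E$ is rarely available in practice. The leading term $\kappa^2$ can be reached without it.

**Theorem 3.2.** *Let $\mathcal L$ be as in Lemma 2.2, and let $\mathcal T$ be nonexpansive and satisfy (2.2). Run Algorithm 3.1 with $J=J_{2\kappa'}$ and $K=\kappa+1$. Then $\{y_n\}$ converges strongly to a point of $\Gamma$ and satisfies (3.2). In particular, the cost is at most $\kappa^2+O(\kappa)$, uniformly in $\kappa'$.*

*Proof.* Put $a=(w_n-x_n)/(2\kappa')$. Then $\mathcal L(x_n,y)\ge\langle a,y-x_n\rangle$ for $y\in\mathcal D$. So the proximal mapping of $\mathcal L(x_n,\cdot)$ on $\mathcal D$ sends $x_n+a$ to $x_n$. As this mapping is nonexpansive,
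$$\mathcal R_1(x_n)\le\|a\|\le\frac{\|f_n\|+\|g_n\|}{2\kappa'},$$
where $f_n=x_n-\mathcal Tx_n$. By (2.2) and the Cauchy–Schwarz inequality,
$$d(x_n,\Gamma)^2\le\Big[\big(K-\tfrac12\big)^2+\frac1{4s\beta}\Big]\big(\|f_n\|^2+s\beta\|g_n\|^2\big).$$
Since $K\ge2$, we have $1/(s\beta)=\ell+3+2/\ell\le\sqrt2K+4$. The bracket is therefore at most $K^2-(1-\frac{\sqrt2}4)K+\frac54\le K^2$. Thus (3.1) holds, and Lemma 3.1 applies. ☐

For the other two classes, the optimal convergence factor can be found exactly.

**Theorem 3.3.** *Let $N\ge1$.*

(i) *If $E$ is an affine subspace of infinite dimension and infinite codimension, then*
$$\Big(\cos\frac{\pi\varphi}{\pi+\varphi}\Big)^N\le\varepsilon_N(\mathcal A)\le8\Big(\cos\frac{\pi\varphi}{\pi+\varphi}\Big)^N.$$
*In particular, $\operatorname{cost}(\mathcal A)=\kappa^2+\frac2\pi\kappa+O(1)$.*

(ii) *If $\dim E=\infty$, then $\varepsilon_N(\mathcal Q)=\cos^N(\varphi/2)$. In particular, $\operatorname{cost}(\mathcal Q)=4\kappa^2+O(1)$.*

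*Proof.* (i) For the lower bound, translate so that $u_0=0\in E$, and fix a subspace $M\subset E$ of dimension $2N+2$. Take $A,p$ from Lemma 3.2. Let $B=(I-A^*A)^{1/2}$ be the defect operator familiar from dilation theory, and fix a linear isometry $W:\mathbb R^{N+1}\to E^\perp$. Define
$$\mathcal T_Ux=Up+(UA+WB)(U^*x-p).$$
As $UA+WB$ is an isometry, $\mathcal T_U$ is affine and nonexpansive. For $x\in E$, put $y=x-Up$ and $v=U^*y$. Since $\sigma<1$,
$$\|x-\mathcal T_Ux\|^2=\|y\|^2-2\langle Av,v\rangle+\|v\|^2\ge\|y\|^2-\|v\|^2+\sigma^2\|v\|^2\ge\sigma^2\|y\|^2.$$
Thus $\mathcal T_U\in\mathcal A$ and $\Gamma=\{Up\}$. Property 2 of Lemma 3.2 gives (Z), and Lemma 3.3 gives the lower bound.

For the upper bound, write $\rho=\rho(\varphi)$. If $\rho^{-N}\le8$, return $u_0$. Otherwise, let
$$q=\frac{\mathcal F_N}{\mathcal F_N(1)}=\sum_{j=0}^Nq_jz^j,$$
where $\mathcal F_N$ is the Faber polynomial of $\Sigma$. Its coefficients are real by symmetry. Lemmas 2.4 and 3.2 and the maximum principle give
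$$\max_\Sigma|q|\le\frac2{\rho^{-N}-1}\le\frac{16}7\rho^N.$$
Return $\sum_jq_j(P_E\mathcal T)^ju_0$, which takes $N$ evaluations.

Since $\sum_jq_j=1$, we may analyse this output after translating $P_\Gamma u_0$ to $0$. Then $A=P_E\mathcal T|_E$ is linear, has norm at most one, and fixes $\Gamma$ pointwise. Its adjoint therefore fixes $\Gamma$ too. So $H=E\cap\Gamma^\perp$ is invariant under $A$, and it contains $u_0$. For $y\in H$,
$$\sigma^2\|y\|^2\le\|y-\mathcal Ty\|^2\le2\|y\|^2-2\langle Ay,y\rangle,$$
that is, $\langle Ay,y\rangle\le\cos\varphi\,\|y\|^2$. Lemma 2.3, applied to the complexification of $A|_H$, gives
$$\|q(A)u_0\|\le\tfrac{16}7\big(2+\tfrac2{\sqrt3}\big)\rho^N\|u_0\|\le8\rho^Nd(u_0,\Gamma).$$

(ii) The upper bound is the usual Fejér estimate. For $x\in E$ and $x^+=P_E\frac{x+\mathcal Tx}2$,
$$d(x^+,\Gamma)^2\le d(x,\Gamma)^2-\tfrac14\|x-\mathcal Tx\|^2\le\cos^2(\varphi/2)\,d(x,\Gamma)^2.$$

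The lower bound is in the spirit of [14]. After a translation and a dilation, $E$ contains the unit ball of a subspace $M$ of dimension $2N+2$. Let $u_0=0$, and define $p\in\mathbb R^{N+1}$ by
$$p_j=\sin\tfrac\varphi2\cos^{j-1}\tfrac\varphi2\quad(j\le N),\qquad p_{N+1}=\cos^N\tfrac\varphi2.$$
Then $\|p\|=1$, and $4p_k^2=\sigma^2\sum_{j\ge k}p_j^2$ for $k\le N$.

If $U^*x\notin V_{N-1}$, set $\mathcal T_Ux=Up$. Otherwise, let $k\ge1$ be least with $U^*x\in V_{k-1}$, and set
$$\mathcal T_Ux=\sum_{j<k}p_jUb_j+2p_kUb_k.$$
In the second case, $h=x-\sum_{j<k}p_jUb_j$ is orthogonal to $Ub_j$ for all $j\ge k$. Hence
$$\|x-Up\|^2=\|h\|^2+\sum_{j\ge k}p_j^2,\qquad\|\mathcal T_Ux-Up\|^2=\sum_{j\ge k}p_j^2,\qquad\|x-\mathcal T_Ux\|^2=\|h\|^2+4p_k^2.$$
So $\|\mathcal T_Ux-Up\|\le\|x-Up\|\le\kappa\|x-\mathcal T_Ux\|$ for all $x\in\mathcal X$. Thus $F(\mathcal T_U)=\Gamma=\{Up\}$ and $\mathcal T_U\in\mathcal Q$. Property (Z) holds by construction, and Lemma 3.3 finishes the proof. ☐

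The mappings in (ii) are discontinuous, which [1] permits. The last inequality shows that $I-\mathcal T_U$ is demiclosed at zero.

Two standard methods show that both hypotheses on $E$ in Theorem 3.1 are needed.

**Proposition 3.1.** *If $E=\mathcal X$, then $\operatorname{cost}(\mathcal N)\le e\kappa$. If $1\le\dim E=m<\infty$, then $\operatorname{cost}(\mathcal N)\le1.1\,m$ for every $\kappa$.*

*Proof.* Let $E=\mathcal X$. After $k$ evaluations, Halpern's iteration produces a point with residual at most $2d(u_0,\Gamma)/(k+1)$ [9]. With $k=\lfloor2e\kappa\rfloor$, (1.4) shows that the distance to $\Gamma$ has been divided by at least $e$. Restarting gives cost at most $k/2\le e\kappa$.

Let $\dim E=m$. We use the centre of gravity method. Put $f=I-\mathcal T$, $p=P_\Gamma u_0$ and $R=\kappa\|f(u_0)\|\le2\kappa d(u_0,\Gamma)$. The set $G_0=\{x\in E:\|x-u_0\|\le R\}$ contains $p$. Query the centroid $x_j$ of $G_{j-1}$, stop if $f(x_j)=0$, and otherwise set
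$$G_j=\{y\in G_{j-1}:\langle f(x_j),y-x_j\rangle\le0\}.$$
By (2.1), $\langle f(x_j),p-x_j\rangle\le-\frac12\|f(x_j)\|^2<0$, so the cut is proper in the affine hull of $E$. By Grünbaum's theorem [22], it retains at most the fraction $1-1/e$ of the volume.

Let $\epsilon=\min_{j\le k}\|f(x_j)\|\le4R$. The same inequality shows that $G_k$ contains $p+\frac\epsilon{4R}(G_0-p)$. Comparing volumes gives $\epsilon\le4R(1-1/e)^{k/m}$. Return the query with the least residual. By (1.4), the cost is at most $m/(2\ln\frac e{e-1})\le1.1\,m$. ☐

Finally, we compare the alternated inertial scheme with these limits.

**Proposition 3.2.** *Consider (1.2) with $u_1=u_0$, parameters satisfying (1.3), and $\mathcal L$ as in Lemma 2.1.*

(i) *Let $\tau_n\equiv\tau$ and $\delta_1\le\min\{1,\mu/(2\max\{c_1,c_2\})\}$. If $\mathcal T$ is nonexpansive and satisfies (2.2), then*
$$d(u_{2k+2},\Gamma)^2\le\Big(1-\frac{c_0}{(3\kappa+\kappa'/\delta_1)^2}\Big)^kd(u_0,\Gamma)^2,$$
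*where $c_0=\min\{1-\mu-2\theta(1+\tau),\ \tau(1-\tau-\theta(1+\tau))\}>0$.*

(ii) *If $\dim E\ge2$, there are $\mathcal T\in\mathcal A$ and $u_0\in E\setminus\Gamma$ such that, for all parameters as above and all $N$,*
$$d(u_{N+1},\Gamma)\ge\cos^N(\varphi/2)\,d(u_0,\Gamma).$$
*Hence the cost of (1.2) on $\mathcal A$, and so on $\mathcal N$, is at least $4\kappa^2-1$.*

*Proof.* (i) We follow the two-step argument of [1, Lemma 3.3]. Put
$$a_n=\big(\|t_n-v_n\|^2+\|z_n-v_n\|^2\big)^{1/2},\qquad r_n=\|z_n-\mathcal Tz_n\|.$$
For $p\in\Gamma$, Lemma 2.1 and (2.1) give
$$\|u_{n+1}-p\|^2\le\|t_n-p\|^2-(1-\mu)a_n^2-\tau(1-\tau)r_n^2.$$
In particular, $d(u_2,\Gamma)\le d(u_0,\Gamma)$. For even $n$ we have $\|u_n-z_n\|^2\le2a_n^2$ and $\|u_{n+1}-u_n\|^2\le(1+\tau)(2a_n^2+\tau r_n^2)$. Therefore
$$\begin{aligned}\|u_{n+2}-p\|^2&\le(1+\theta)\|u_{n+1}-p\|^2-\theta\|u_n-p\|^2+\theta(1+\theta)\|u_{n+1}-u_n\|^2\\&\le\|u_n-p\|^2-c_0(a_n^2+r_n^2).\end{aligned}$$
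Moreover, $\|u_n-\mathcal Tu_n\|\le r_n+2\sqrt2\,a_n$ and $\mathcal R_1(u_n)\le a_n/\delta_1$. By (2.2),
$$d(u_n,\Gamma)\le(3\kappa+\kappa'/\delta_1)\,(a_n^2+r_n^2)^{1/2}.$$
Taking $p=P_\Gamma u_n$ and iterating proves (i).

(ii) Choose a two-dimensional disc in $E$, with centre $x^*$ and direction plane $M$, and a point $u_0\ne x^*$ in it. Let $\mathcal Tx=x^*+OP_M(x-x^*)$, where $O$ rotates $M$ through the angle $\varphi$. Then $\mathcal T\in\mathcal A$ and $\Gamma=\{x^*\}$.

If $t_n\in E$, then $v_n=t_n$. In that case $\mathcal L(t_n,y)\ge\langle\mathcal U_n,y-t_n\rangle\ge0$ on $\mathcal X_n$, so $z_n=t_n$ as well. Both $u_{n+1}$ and $t_{n+1}$ then have the form $(1-\lambda)t_n+\lambda\mathcal Tt_n$, with $\lambda\in\{\tau_n,(1+\theta)\tau_n\}\subset(0,1)$. By induction, all iterates stay in the disc. Each such step multiplies the squared distance to $x^*$ by
$$1-\lambda(1-\lambda)\sigma^2\ge1-\frac1{4\kappa^2}=\cos^2\frac\varphi2.$$
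The bound on the cost follows from $\ln(1+1/a)\le1/a$ with $a=4\kappa^2-1$. ☐

**Remark 3.1.** Fix a bifunction as in Lemma 2.1 that satisfies (2.3), with $\dim E=\infty$ and $E\ne\mathcal X$. One example is
$$\mathcal D=\mathcal X=\ell^2,\qquad\mathcal L(x,y)=\langle x,v\rangle\langle v,y-x\rangle,\qquad\|v\|=1,$$
for which $E=v^\perp$ and $\kappa_0=1$. For fixed parameters as in Proposition 3.2(i), the cost of (1.2) on $\mathcal N$ is $O(\kappa^2)$. By Theorem 3.1, no deterministic method has a better order in $\kappa$. By Proposition 3.2(ii), Algorithm 3.1 with $J=P_E$ and $K=\kappa$ still lowers the worst-case cost by a factor of at least $4-O(1/\kappa)$.

## 4. Conclusion

Under the error bound (1.4), any closed convex equilibrium set that is infinite dimensional and proper raises the deterministic cost of a nonexpansive fixed point problem from $O(\kappa)$ to $\kappa^2+\Theta(\kappa)$. In the setting of Remark 3.1, the alternated inertial subgradient extragradient method already has the optimal order, while a moving anchor also attains the optimal leading constant. Theorem 3.3 gives the exact convergence factors for affine and for quasi-nonexpansive mappings under its hypotheses on $E$.

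For general nonexpansive mappings, we have only placed the coefficient of $\kappa$ between $2/\pi$ and $\sqrt2$. Our hard instances depend on the method and on $N$, and randomized methods are not treated.

## References

[1] F. Amir et al., Convergence Analysis of Altered Inertial Subgradient Extragradient Method for Solving Equilibrium and Fixed Point Problems in Hilbert Spaces, Int. J. Anal. Appl. 24 (2026), 221.

[2] P.T. Vuong, J.J. Strodiot, V.H. Nguyen, On Extragradient-Viscosity Methods for Solving Equilibrium and Fixed Point Problems in a Hilbert Space, Optimization 64 (2015), 429–451.

[3] D.V. Hieu, Halpern Subgradient Extragradient Method Extended to Equilibrium Problems, RACSAM 111 (2017), 823–840.

[4] B. Tan, S.Y. Cho, J.C. Yao, Accelerated Inertial Subgradient Extragradient Algorithms with Non-monotonic Step Sizes for Equilibrium Problems and Fixed Point Problems, J. Nonlinear Var. Anal. 6 (2022), 89–122.

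[5] F. Iutzeler, J.M. Hendrickx, A Generic Online Acceleration Scheme for Optimization Algorithms via Relaxation and Inertia, arXiv:1603.05398.

[6] H.H. Bauschke, D. Noll, H.M. Phan, Linear and Strong Convergence of Algorithms Involving Averaged Nonexpansive Operators, J. Math. Anal. Appl. 421 (2015), 1–20.

[7] A. Cegielski, S. Reich, R. Zalas, Regular Sequences of Quasi-Nonexpansive Operators and Their Applications, SIAM J. Optim. 28 (2018), 1508–1532.

[8] I. Necoara, Yu. Nesterov, F. Glineur, Linear Convergence of First Order Methods for Non-Strongly Convex Optimization, Math. Program. 175 (2019), 69–107.

[9] F. Lieder, On the Convergence Rate of the Halpern-Iteration, Optim. Lett. 15 (2021), 405–418.

[10] J. Diakonikolas, Halpern Iteration for Near-Optimal and Parameter-Free Monotone Inclusion and Strong Solutions to Variational Inequalities, COLT (2020), arXiv:2002.08872.

[11] J. Park, E.K. Ryu, Exact Optimal Accelerated Complexity for Fixed-Point Iterations, ICML (2022).

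[12] A.S. Nemirovsky, Information-Based Complexity of Linear Operator Equations, J. Complexity 8 (1992), 153–175.

[13] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating Smooth Games by Manipulating Spectral Shapes, AISTATS (2020).

[14] C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas, Gradient Descent Is Optimal Under Lower Restricted Secant Inequality and Upper Error Bound, NeurIPS (2022).

[15] U. Jang, E.K. Ryu, Higher-Order Derivatives Do Not Accelerate the Computation of Fixed Points, arXiv:2607.05947 (2026).

[16] P.L. Combettes, S.A. Hirstoaga, Equilibrium Programming in Hilbert Spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[17] C. Badea, B. Beckermann, M. Crouzeix, Intersections of Several Disks of the Riemann Sphere as K-Spectral Sets, Commun. Pure Appl. Anal. 8 (2009), 37–54.

[18] T. Kővari, Ch. Pommerenke, On Faber Polynomials and Faber Expansions, Math. Z. 99 (1967), 193–206.

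[19] J.K. Alcala, Y.T. Chow, M. Sunkula, Moving Anchor Extragradient Methods for Smooth Structured Minimax Problems, preprint (2023).

[20] M. Eiermann, W. Niethammer, R.S. Varga, A Study of Semiiterative Methods for Nonsymmetric Systems of Linear Equations, Numer. Math. 47 (1985), 505–533.

[21] B. Beckermann, S.A. Goreinov, E.E. Tyrtyshnikov, Some Remarks on the Elman Estimate for GMRES, SIAM J. Matrix Anal. Appl. 27 (2005), 772–778.

[22] B. Grünbaum, Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, Pacific J. Math. 10 (1960), 1257–1261.
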